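# Exact Co-Design of Global Quadratic Control Barrier Functions and Rational Controllers for Linear Systems Under Ellipsoidal Input Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a continuous-time linear system that must avoid an obstacle which is bounded in some of the state coordinates. For unlimited inputs, Wang, Margellos, Papachristodoulou and De Persis gave a sufficient convex condition for a block-diagonal quadratic control barrier function (CBF) and an affine controller. We give a convex program, depending on one scalar parameter, that contains theirs, needs no block structure and admits bounded inputs. It is semi-definite for polytopic or ellipsoidal obstacles. The barriers are nondegenerate quadratics centered at a given equilibrium, and the initial set is an ellipsoidally described region surrounding the obstacle. For an ellipsoidal input set centered at the equilibrium input, our conditions are necessary and sufficient: as the parameter varies, they yield every such barrier that any controller can enforce, together with an explicit rational controller. For any compact convex input set with the equilibrium input in its interior, a program of size exponential only in the number of inputs loses at most a factor $1+\varepsilon$ in control authority.

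## I. Introduction

A control barrier function certifies that a feedback controller can keep a system inside a safe set [2], [3]. Searching for the function and the controller together is a bilinear problem. In collision avoidance there is a further difficulty. The obstacle restricts positions but not velocities, so the boundary of the invariant set is unbounded, and a bounded input has to defend all of it.

Wang, Margellos, Papachristodoulou and De Persis [1] call this the *global* design problem. For $\dot x=Ax+Bu$, their main result [1, Theorem 1] constructs a CBF $x^\top\Omega^{-1}x-1$ and a controller $Y\Omega^{-1}x$, in coordinates centered at an equilibrium. Besides a convex constraint describing the obstacle, it requires

$$
\Omega=\mathrm{diag}(\overline\Omega,\underline\Omega),\quad \overline\Omega\succ0\succ\underline\Omega,\quad A\Omega+\Omega A^\top+BY+Y^\top B^\top\succeq0. \tag{1}
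$$

These conditions are only sufficient, and they assume unlimited inputs. The conclusion of [1] proposes input constraints in the global design, by means of rational controllers, as future work. This paper solves that problem for quadratic CBFs.

### A. Motivating Cases

**Case 1 (Bounded thrust).** Take a vehicle with drag, $\dot p=v$, $\dot v=-v+u$, with $\|u\|\le1$ and obstacle $\|p\|<1$. A linear feedback that is bounded on the hyperboloid $x^\top\Omega^{-1}x=1$ must be zero, and $Y=0$ violates (1). Hence no solution of (1) respects the input bound. The program below admits

$$
b=\|p\|^2-\|v\|^2-1,\qquad u=p/\|p\|^2 .
$$

Wherever $b\ge0$, we have $\|u\|\le1$ and

$$
\dot b+b=(1-\|p\|^{-2})\|p+v\|^2+\|v\|^2/\|p\|^2\ge0 .
$$

**Case 2 (Relative degree three).** Take $\dot x_1=x_2$, $\dot x_2=x_3$, $\dot x_3=u$, with unlimited input and obstacle $|x_1|<1$. The last matrix in (1) has $(1,1)$ entry zero and $(1,2)$ entry $\Omega_{22}<0$. Thus (1) is infeasible, and the same holds for every longer chain of integrators. The program below admits

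$$
b=x_1^2-x_2^2-\tfrac12(x_1-x_3)^2-1,\qquad u=x_1-x_2-x_3,
$$

for which $\dot b=(x_1-x_3)^2$.

### B. Related Work

A first group of results synthesizes CBFs under input limits by sum-of-squares programming, using iterations [4], [5] or backup controllers [6]. The single-program approach of [1] has been carried over to uncertain discrete-time systems in [7]. In both [1] and [7], the input conditions are sufficient conditions for affine or linear feedback on a bounded ellipsoid.

A second group seeks exact conditions. Hu and Lin [8] characterize the invariant ellipsoids of saturated single-input systems. Legat and Jungers [9] characterize convex controlled invariant sets through support functions. Exact results for affine safety constraints appear in [10], [11]. The closest exact result for obstacles that we know is [10, Proposition 8]. It tests a given ellipsoid exterior, with unlimited inputs.

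A third group uses indefinite Lyapunov inequalities to study invariant cones [12], dominance [13] and repulsive regions [14]. Inequality (11a) below is of this type.

We take the parameterization of the barrier, the cost and the obstacle constraint from [1]. The change of variables and the S-procedure are standard [15]. Replacing a square root by a family of quadratic bounds comes from ellipsoidal calculus [16], and the inertia count in Lemma 4 is a form of the dualization lemma [17].

### C. Contribution

Theorem 1 contains [1, Theorem 1] and strengthens it in three ways. It removes the block structure and it handles ellipsoidal input bounds centered at the equilibrium input. For these bounds it also proves a converse: within the parameterization, no controller can enforce a barrier that the program misses. Theorem 2 treats compact convex input sets with the equilibrium input in their interior, with an arbitrarily small loss.

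Three propositions determine the scope of the design.

- With bounded inputs, the scalar parameter lies in an interval given by the spectrum of $A$. If this interval has positive length, no initial set needs to be prescribed.
- For observable systems with symmetric data and bounded inputs, the parameterization loses nothing against arbitrary quadratic polynomials.
- For right-invertible systems with unlimited inputs, the program is feasible for a suitable parameter whenever its geometric constraints are, at any relative degree.

The program is convex for each value of the parameter, which has to be searched. The converse statements concern quadratic barriers only.

### D. Organization

Section II collects the tools. Section III contains the programs and the proofs. Section IV solves a vehicle example in closed form, and Section V concludes.

## II. Preliminaries

### A. Notation

We write $\mathrm{He}(Q)=Q+Q^\top$. The Euclidean norm and its induced matrix norm are denoted by $\|\cdot\|$, and $Q^\dagger$ is the pseudoinverse. For $W\succ0$, let $\mathcal E(W)=\{u:u^\top W^{-1}u\le1\}$. A function $b$ defines the set $\mathcal B=\{x:b(x)\ge0\}$.

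The state is split as $x=(\overline x,\underline x)\in\mathbb R^{\overline n}\times\mathbb R^{\underline n}$, with $\overline n\ge1$ and $\overline n+\underline n=n$. We put $C=[I_{\overline n}\ \ 0]$ and $\overline\Omega=C\Omega C^\top$.

### B. Safety and CBF

Consider

$$
\dot x=Ax+Bu,\qquad u\in\mathcal U\subseteq\mathbb R^m, \tag{2}
$$

with a safe set $\mathcal S$ and an initial set $\mathcal I$.

**Definition 1.** A quadratic polynomial $b$ is a *CBF* if, for each $x$ with $b(x)=0$, some $u\in\mathcal U$ satisfies $\nabla b(x)^\top(Ax+Bu)\ge0$. A feedback that selects such inputs is a *safe controller*. The function $b$ is *separating* if $b>0$ on $\mathcal I$ and $b<0$ outside $\mathcal S$.

The definition asks for no regularity of the controller. If $\mathcal U$ is compact and the condition fails at $x$, then $\dot b<0$ near $x$ for all inputs, so every trajectory from $x$ leaves $\mathcal B$. Conversely, suppose that $\nabla b\ne0$ on $\{b=0\}$ and that a safe controller is locally Lipschitz near $\mathcal B$. Then $\mathcal B$ is forward invariant by Nagumo's theorem [18].

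### C. Quadratic Forms and Sums of Squares

**Lemma 1 (S-procedure and Finsler's lemma [15], [19]).** Let $Q_0,Q_1$ be symmetric, and let $Q_1$ have a positive eigenvalue.

1. If $z^\top Q_0z\ge0$ whenever $z^\top Q_1z\ge0$, then $Q_0\succeq tQ_1$ for some $t\ge0$.
2. If $z^\top Q_0z>0$ whenever $z\neq0$ and $z^\top Q_1z\ge0$, then $Q_0\succ tQ_1$ for some $t>0$.
3. If $Q_1$ is indefinite and $z^\top Q_0z\ge0$ whenever $z^\top Q_1z=0$, then $Q_0\succeq tQ_1$ for some $t\in\mathbb R$.

For such a $Q_1$, the set $\{z^\top Q_1z\ge0\}$ is the closure of $\{z^\top Q_1z>0\}$. We use this below when extending inequalities by continuity.

**Lemma 2 (Inertia theorem [20]).** Let $\Omega$ be symmetric and $\mathrm{He}(A\Omega)\succ0$. Then $A$ has no eigenvalue on the imaginary axis. The number of its eigenvalues in the right half-plane equals the number of positive eigenvalues of $\Omega$.

The next lemma is the degree-two case of the matrix Markov–Lukács theorem [21].

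**Lemma 3.** Let $\alpha>0$, and let $\Phi(\tau)$ be a real symmetric matrix polynomial of degree at most two with $\Phi\succeq0$ on $[0,\alpha]$. There are real, possibly rectangular, matrices $F_0,F_1$ and a matrix $S\succeq0$ with

$$
\Phi(\tau)=(F_0+\tau F_1)(F_0+\tau F_1)^\top+\tau(\alpha-\tau)S. \tag{3}
$$

*Proof.* Put $\tau=\alpha s^2/(1+s^2)$. The matrix polynomial $(1+s^2)^2\Phi(\tau)$ in $s$ is even, has degree at most four, and is positive semi-definite on $\mathbb R$. Univariate positive semi-definite matrix polynomials are sums of squares [22]. It therefore equals $H(s)H(s)^\top$ with $H=H_0+H_1s+H_2s^2$. Averaging over $\pm s$ and dividing by $(1+s^2)^2$ gives (3), with $F_0=H_0$, $F_1=(H_2-H_0)/\alpha$ and $S=H_1H_1^\top/\alpha^2$. ∎

## III. Convex Design for Linear Systems

As in [1], fix a state $c$ and an input $d$ with $Ac+Bd=0$. We move this pair to the origin and describe all sets in the shifted coordinates. Stabilizability is not assumed. The barrier and the controller have the form

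$$
b_\Omega(x)=x^\top\Omega^{-1}x-1, \tag{4}
$$

$$
u(x)=Y_0z+\frac{Yz}{z^\top Xz},\qquad z=\Omega^{-1}x, \tag{5}
$$

where $\Omega$ and $X$ are symmetric $n\times n$ matrices, $\Omega$ is invertible, and $Y_0,Y\in\mathbb R^{m\times n}$. Throughout, $N=\mathrm{He}(A\Omega)$.

### A. Global Design

**Assumption 1.** There are a nonempty bounded open set $\mathcal O\subset\mathbb R^{\overline n}$, a matrix $L\in\mathbb R^{n\times\overline n}$ and a matrix $G$ with $n$ rows such that

$$
\mathcal S=\{x:\overline x\notin\mathcal O\},\qquad 
\mathcal I=\{L\xi+G\eta:\|\xi\|\ge1,\ \|\eta\|\le1\}. \tag{6}
$$

A typical initial set is $\{\|\overline x\|\ge r,\ \|\underline x\|\le\bar v\}$. The choice $G=0$ is allowed.

In this subsection the input set is of one of two types.

- **Bounded case:** $\mathcal U=\mathcal E(W)$ with $W\succ0$. We fix $Y_0=0$.
- **Unlimited case:** $\mathcal U=\mathbb R^m$. We fix $W=0$ and $Y=0$.

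For a given $\alpha\in\mathbb R$, consider the following program in $\Omega,X,Y,Y_0,\mu$ and a symmetric matrix $R$:

$$
\inf\ \mathrm{Tr}(\overline\Omega)\quad\text{subject to} \tag{7a}
$$

$$
\begin{bmatrix}R&I\\ I&\overline\Omega\end{bmatrix}\succeq0,\qquad \overline x^\top R\,\overline x\le1\quad\forall\,\overline x\in\mathcal O, \tag{7b}
$$

$$
\begin{bmatrix}(1-\mu)LL^\top+GG^\top-\Omega&G\\ G^\top&\mu I\end{bmatrix}\succ0,\qquad0<\mu<1, \tag{7c}
$$

$$
M:=\mathrm{He}(A\Omega+BY_0)+\alpha\Omega\succeq0, \tag{7d}
$$

$$
M+\mathrm{He}(BY)\succeq\alpha X,\qquad X\succeq\Omega,\qquad\begin{bmatrix}X&Y^\top\\ Y&W\end{bmatrix}\succeq0. \tag{7e}
$$

This program is convex. The second condition in (7b) reduces to the vertices when $\mathcal O$ is the interior of a polytope, and to one matrix inequality when it is the interior of an ellipsoid. For finite unions of such sets, (7) is therefore a semi-definite program. For other semi-algebraic obstacles, the sum-of-squares constraint of [1] can be substituted. Part 1 below then remains valid, while the converse parts refer to (7b) as written.

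**Theorem 1.** Let Assumption 1 hold.

1. Take any $\alpha$ and any feasible point of (7). Then $\Omega$ is invertible and $b_\Omega$ is a separating CBF, so $\mathcal I\subseteq\mathcal B\subseteq\mathcal S$. On $\mathcal B$, the controller (5) is smooth, takes values in $\mathcal U$, and gives $\dot b_\Omega\ge-\alpha b_\Omega$. Closed-loop solutions starting in $\mathcal B$ exist and stay in $\mathcal B$ for all $t\ge0$.
2. In the bounded case, $b_\Omega$ is a separating CBF **if and only if** $\Omega$ is part of a feasible point of (7) for some $\alpha$.
3. In the unlimited case, every separating CBF $b_\Omega$ with a linear safe controller comes from a feasible point for some $\alpha\le0$. For every other separating CBF $b_\Omega$, the matrix $\Omega$ is a limit of such feasible matrices.

In both cases, the infimum of (7) over $\alpha$ is thus the best cost among all separating CBFs of the form (4).

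The proof uses two lemmas. The first shows that the geometric requirements are convex in $\Omega$ without any block structure.

**Lemma 4.** Under Assumption 1, a symmetric $\Omega$ satisfies (7b) and (7c) for some $R,\mu$ if and only if it is invertible and $b_\Omega$ is separating. In that case, $\Omega$ has $\overline n$ positive and $\underline n$ negative eigenvalues.

*Proof.* Write $P=\Omega^{-1}$ when it exists, and let $P_{22}$ be its lower right $\underline n\times\underline n$ block.

*Step 1.* We show that either side implies the stated inertia, together with $\overline\Omega\succ0$ and $P_{22}\prec0$.

Constraint (7b) gives $\overline\Omega\succ0$. For $0<\mu<1$, a Schur complement turns (7c) into

$$
\Omega\prec(1-\mu)\left(LL^\top-\mu^{-1}GG^\top\right). \tag{8}
$$

So $\Omega$ is negative definite on $\ker L^\top$, which has dimension at least $\underline n$. This gives invertibility and the inertia. The Schur complement of $\overline\Omega$ in $\Omega$ is then negative definite, and its inverse is $P_{22}$.

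Now let $b=b_\Omega$ be separating. Positivity on $\mathcal I$ gives $L^\top PL\succ0$. Negativity on $\mathcal O\times\mathbb R^{\underline n}$ gives $P_{22}\preceq0$. Suppose that $v\in\ker C$ and $v^\top Pv=0$. Then

$$
b(x+tv)=b(x)+t\nabla b(x)^\top v
$$

is negative for all real $t$ and all $x$ in an open set. Hence the affine function $\nabla b(x)^\top v$ vanishes identically, so $Pv=0$ and $v=0$. Thus $P_{22}\prec0$, and the inertia follows. The Schur complement of $P_{22}$ in $P$ is positive definite, and its inverse is $\overline\Omega$.

*Step 2.* By Step 1,

$$
\max_{\underline x}\,b_\Omega(\overline x,\underline x)=\overline x^\top\overline\Omega^{-1}\overline x-1. \tag{9}
$$

Since $\mathcal O$ is open, (9) is negative on $\mathcal O$ exactly when it is nonpositive there. The first condition in (7b) says that $R\succeq\overline\Omega^{-1}$. So (7b) is solvable exactly when $b_\Omega<0$ outside $\mathcal S$.

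*Step 3.* By scaling, $b_\Omega>0$ on $\mathcal I$ exactly when

$$
(L\xi+G\eta)^\top P(L\xi+G\eta)>\|\xi\|^2\quad\text{for all }\xi\ne0,\ \|\eta\|\le\|\xi\|.
$$

Put $F=[L\ \ G]$. By Lemma 1(2), this is equivalent to $F^\top PF\succ D:=\mathrm{diag}((1+t)I_{\overline n},-tI)$ for some $t>0$.

Let $D$ have size $\ell$, and let $n_-$ count negative eigenvalues. The two Schur complements of $\begin{bmatrix}\Omega&F\\F^\top&D\end{bmatrix}$ give

$$
(n-\overline n)+n_-(D-F^\top PF)=(\ell-\overline n)+n_-(\Omega-FD^{-1}F^\top).
$$

Hence $F^\top PF\succ D$ if and only if $\Omega\prec FD^{-1}F^\top$. The latter is (8) with $\mu=t/(1+t)$. ∎

The second lemma eliminates the controller. For a compact $\mathcal U$ containing the origin, define

$$
h(w)=\min\Big\{\max_{u\in\mathcal U}w^\top u,\ \max_{u\in\mathcal U}(-w^\top u)\Big\}\ge0. \tag{10}
$$

**Lemma 5.** Let $\mathcal U$ be compact with $0\in\mathcal U$, and let $\Omega$ be invertible with a positive eigenvalue. Then $b_\Omega$ is a CBF if and only if some $\alpha\in\mathbb R$ satisfies

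$$
N+\alpha\Omega\succeq0, \tag{11a}
$$

$$
z^\top(\tau^2\Omega+\tau N)z+h(B^\top z)^2\ge0\qquad\forall z\in\mathbb R^n,\ \ 0<\tau\le\alpha. \tag{11b}
$$

Condition (11b) is void for $\alpha\le0$. For fixed $\alpha$, both conditions are convex in $\Omega$.

*Proof.* At $x=\pm\Omega z$ we have $\dot b_\Omega=z^\top Nz\pm2z^\top Bu$. So $b_\Omega$ is a CBF exactly when $z^\top Nz+2h(B^\top z)\ge0$ on $z^\top\Omega z=1$. By scaling and continuity, this is equivalent to

$$
z^\top Nz+2\sqrt{z^\top\Omega z}\;h(B^\top z)\ge0\quad\text{whenever }z^\top\Omega z\ge0. \tag{12}
$$

Assume (12). Then $z^\top Nz\ge0$ on $z^\top\Omega z=0$. If $\Omega$ is indefinite, Lemma 1(3) gives (11a). If $\Omega\succ0$, any large $\alpha$ does.

Let $0<\tau\le\alpha$. If $z^\top\Omega z\ge0$, then (12) gives

$$
\tau^2z^\top\Omega z+h(B^\top z)^2\ge2\tau\sqrt{z^\top\Omega z}\;h(B^\top z)\ge-\tau z^\top Nz .
$$

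If $z^\top\Omega z<0$, then $z^\top(N+\tau\Omega)z\ge z^\top(N+\alpha\Omega)z\ge0$. This proves (11b) for every $z$.

Conversely, assume (11). Let $z^\top\Omega z=1$ and put $\beta=h(B^\top z)$. We need $z^\top Nz+2\beta\ge0$.

- If $\beta\ge\alpha$, then (11a) gives $z^\top Nz+2\beta\ge2\beta-\alpha\ge0$.
- If $0<\beta<\alpha$, take $\tau=\beta$ in (11b) and divide by $\beta$.
- If $\beta=0<\alpha$, divide (11b) by $\tau$ and let $\tau\downarrow0$. ∎

*Proof of Theorem 1.*

*Part 1.* Invertibility and separation follow from Lemma 4. Let $x\in\mathcal B$ and $q=z^\top Xz$. Since $X\succeq\Omega$, we have $q\ge z^\top\Omega z\ge1$. So (5) is smooth on a neighborhood of $\mathcal B$. Along the closed loop,

$$
\begin{aligned}
\dot b_\Omega+\alpha b_\Omega&=z^\top Mz+\frac{2z^\top BYz}{q}-\alpha\\
&=\Big(1-\frac1q\Big)z^\top Mz+\frac1q\,z^\top\big(M+\mathrm{He}(BY)-\alpha X\big)z\ \ge\ 0 .
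\end{aligned}
$$

In the bounded case, (7e) gives $Y^\top W^{-1}Y\preceq X$, and hence $u^\top W^{-1}u\le1/q\le1$. Nagumo's theorem gives invariance. Solutions exist for all $t\ge0$ because (5) grows at most linearly on $\mathcal B$.

*Part 2.* Sufficiency is part 1. Let $b_\Omega$ be a separating CBF. Lemma 4 gives (7b) and (7c). Lemma 5 gives an $\alpha$ satisfying (11), and (11a) is (7d).

If $\alpha\le0$, then (7e) follows from (7d) with the choice

$$
Y=0,\qquad X=\|\Omega\|I. \tag{13}
$$

Let $\alpha>0$. Here $h(w)^2=w^\top Ww$, so (11b) says that

$$
\Phi(\tau)=\tau^2\Omega+\tau N+BWB^\top\succeq0\quad\text{on }[0,\alpha].
$$

Apply Lemma 3 and compare coefficients:

$$
F_0F_0^\top=BWB^\top,\qquad N=\mathrm{He}(F_0F_1^\top)+\alpha S,\qquad\Omega=F_1F_1^\top-S .
$$

Put $J=(BW^{1/2})^\dagger F_0$. The first identity shows that $F_0=BW^{1/2}J$ and that $JJ^\top$ is an orthogonal projector. In particular, $\|J\|\le1$. Define

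$$
X=F_1F_1^\top,\qquad Y=-W^{1/2}JF_1^\top .
$$

Then $X-\Omega=S\succeq0$ and $Y^\top W^{-1}Y=F_1J^\top JF_1^\top\preceq X$. Since $BY=-F_0F_1^\top$, we also have

$$
M+\mathrm{He}(BY)=\alpha S+\alpha\Omega=\alpha X .
$$

This proves (7e).

*Part 3.* By Lemma 4 and (13), it suffices to obtain (7d) with $\alpha\le0$. If $u=Kx$ is a safe controller, put $Y_0=K\Omega$. The form $\mathrm{He}(A\Omega+BY_0)$ is nonnegative on $z^\top\Omega z\ge0$, and Lemma 1(1) gives (7d).

For a general separating CBF, let $\mathcal Z=\ker B^\top$. Definition 1 gives $z^\top Nz\ge0$ for all $z\in\mathcal Z$ with $z^\top\Omega z>0$. If such a $z$ exists, Lemma 1(1) on $\mathcal Z$ yields $\alpha\le0$ for which $Q=N+\alpha\Omega$ is positive semi-definite on $\mathcal Z$.

If no such $z$ exists, replace $\Omega$ by $(1+\delta)\Omega-\delta^2I$. For all small $\delta>0$ this increases $\overline\Omega$, so (7b) persists, as does the strict inequality (7c). The new $\Omega$ is negative definite on $\mathcal Z$. The corresponding $Q$ is therefore positive semi-definite on $\mathcal Z$ once $\alpha$ is sufficiently negative.

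In either situation, let $\Pi=I-BB^\dagger$ be the orthogonal projector onto $\mathcal Z$, and put $Y_0=-\frac12B^\dagger Q(I+\Pi)$. Then $M=\Pi Q\Pi\succeq0$. ∎

**Corollary 1.** Every feasible point of the global program of [1] gives a feasible point of (7) in the unlimited case, with the same barrier, controller and cost. One can take $\alpha=0$, $G=0$ and $L=rC^\top$ with any $r^2>\|\overline\Omega\|$.

*Proof.* The obstacle constraints of [1] imply (7b). The block structure in (1) gives (8) for small $\mu$. The last inequality in (1) is (7d), with $Y_0$ in place of $Y$. Finally, (13) gives (7e). ∎

### B. Scope of the Design

Order the eigenvalues of $A$ so that $\mathrm{Re}\,\lambda_1\ge\dots\ge\mathrm{Re}\,\lambda_n$. The next result locates $\alpha$. It also covers the problem as posed in [1], where no initial set is prescribed.

**Proposition 1.** Consider the bounded case, with Assumption 1 and $\underline n\ge1$.

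1. Feasibility of (7) requires
$$
-2\,\mathrm{Re}\,\lambda_{\overline n}\le\alpha\le-2\,\mathrm{Re}\,\lambda_{\overline n+1}. \tag{14}
$$
In particular, if $\mathrm{Re}\,\lambda_{\overline n+1}\ge0$, then $u=0$ is a safe controller for every separating CBF $b_\Omega$.
2. Suppose that $\mathrm{Re}\,\lambda_{\overline n}>\mathrm{Re}\,\lambda_{\overline n+1}$. Let the columns of $T$ be a real basis of the invariant subspace of $A^\top$ belonging to $\lambda_{\overline n+1},\dots,\lambda_n$. Replace (7c) by $T^\top\Omega T\preceq0$. An invertible $\Omega$ is then feasible for some $\alpha$ if and only if $b_\Omega$ is a CBF, $\mathcal B\subseteq\mathcal S$, and the projection $C\mathcal B$ has bounded complement.

*Proof.* Let $\Omega$ be invertible with exactly $\overline n$ positive eigenvalues, and let (7d) hold. For $\delta>0$, the matrix $A_\delta=A+\frac\alpha2I+\delta\Omega^{-1}$ satisfies $\mathrm{He}(A_\delta\Omega)\succeq2\delta I$. By Lemma 2, it has $\overline n$ eigenvalues in the open right half-plane and $\underline n$ in the open left half-plane. Letting $\delta\downarrow0$ gives (14).

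If $\alpha\le0$, then (7d) gives $z^\top Nz\ge0$ on $z^\top\Omega z=1$, so $u=0$ is safe. With Theorem 1(2), this proves part 1.

For part 2, note that $z^\top\Omega z$ increases along $\dot z=A_\delta^\top z$. It is therefore nonpositive on the stable subspace of $A_\delta^\top$. Because of the spectral gap, this subspace converges to $\mathrm{im}\,T$ as $\delta\downarrow0$. Hence $T^\top\Omega T\preceq0$.

Now suppose that $b_\Omega$ has the three listed properties. The argument in Step 1 of Lemma 4 gives $P_{22}\prec0$. The set $C\mathcal B$ is the $1$-super-level set of the form given by the Schur complement of $P_{22}$. This form is positive definite, because $C\mathcal B$ has bounded complement. So $\Omega$ has exactly $\overline n$ positive eigenvalues. Constraints (7b), (7d) and (7e) follow as in Theorem 1, and $T^\top\Omega T\preceq0$ was just shown.

Conversely, $\overline\Omega\succ0$ and $T^\top\Omega T\preceq0$ force an invertible $\Omega$ to have exactly $\overline n$ positive eigenvalues. Then (9) holds and gives the two geometric properties. The computation in Theorem 1(1) shows that $b_\Omega$ is a CBF. ∎

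For symmetric data, nothing is gained by moving the center of the barrier or by allowing a singular Hessian.

**Proposition 2.** Let Assumption 1 hold with $0\in\mathcal O=-\mathcal O$. Let $\mathcal U=-\mathcal U$ be compact and convex, and let $(C,A)$ be observable. If any quadratic polynomial $b$ is a separating CBF, then a positive multiple of a translate of $b$ is a separating CBF of the form (4).

*Proof.* Let $2P$ be the Hessian of $b$. For $\|V\|\le1$, put $L_V=L+GV$. The quadratic $\xi\mapsto b(L_V\xi)$ is negative at $0$ and positive on the unit sphere. So $L_V^\top PL_V\succ0$, and by convexity $b(L_V\xi)>0$ for all $\|\xi\|\ge1$. As before, $P_{22}\preceq0$. Hence

$$
\mathbb R^n=\mathrm{im}\,L_V\oplus\ker C. \tag{15}
$$

*Nondegeneracy.* Let $\mathcal N=\{v:\nabla b(x)^\top v=0\text{ for all }x\}$, which is a subspace of $\ker P$. Write $v\in\mathcal N$ as $L\xi+v'$ with $v'\in\ker C$. Then $\xi^\top L^\top PL\xi=v'^\top Pv'\le0$, so $\xi=0$. Thus $\mathcal N\subseteq\ker C$.

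Let $v\in\mathcal N$ and $b(x)=0$. Both $b$ and $\nabla b$ are constant on the line $x+tv$. Since $\mathcal U$ is bounded, the CBF condition along this line forces $\nabla b(x)^\top Av=0$.

Every line through the origin on which $P$ is positive contains two zeros of $b$. The affine function $\nabla b(x)^\top Av$ therefore vanishes on all these lines. Their union has interior points, so $Av\in\mathcal N$. Observability now gives $\mathcal N=\{0\}$.

As in Step 1 of Lemma 4, every $v\in\ker C$ with $v^\top Pv=0$ lies in $\mathcal N$. Hence $P_{22}\prec0$, and $P$ is invertible with $\overline n$ positive eigenvalues. We can thus write $b(x)=(x-a)^\top P(x-a)-\rho$. Put $b_0(x)=x^\top Px-\rho$.

*Initial set.* Use (15) to write $a=L_V\xi_0+v_0$ with $v_0\in\ker C$. Then $0>b(v_0)\ge-\rho$, so $\rho>0$. Also $b(L_V\xi_0)=v_0^\top Pv_0-\rho\le-\rho$.

Let $\xi_*$ minimize $b(L_V\xi)$, and let $\zeta$ be a unit vector. One of the points $\xi_*\pm\zeta$ has norm at least one. For that point,

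$$
0<b(L_V(\xi_*\pm\zeta))\le\zeta^\top L_V^\top PL_V\zeta-\rho .
$$

So $L_V^\top PL_V\succ\rho I$ whenever $\|V\|\le1$. Taking $V=\eta\xi^\top/\|\xi\|^2$ shows that $b_0>0$ on $\mathcal I$.

*Obstacle.* Let $\overline P\succ0$ be the Schur complement of $P_{22}$. For $\overline x\in\mathcal O$ and both signs,

$$
(\pm\overline x-Ca)^\top\overline P(\pm\overline x-Ca)<\rho .
$$

Averaging gives $\overline x^\top\overline P\,\overline x<\rho$. So $b_0<0$ outside $\mathcal S$.

*CBF condition.* Let $b_0(x)=0$. Since $\mathcal U$ is symmetric, the conditions for $b$ at $a\pm x$ read

$$
x^\top PAx\pm x^\top PAa+h(B^\top Px)\ge0 .
$$

Their average is the condition for $b_0$ at $x$. Hence $b_0/\rho$ has all the required properties. ∎

Next, consider unlimited inputs. The system with output $\overline x$ is *right invertible* if

$$
\Sigma(s)=\begin{bmatrix}sI-A&-B\\C&0\end{bmatrix}
$$

has full row rank for all but finitely many $s$. The hypothesis below then holds for all sufficiently negative $\alpha$. For a chain of integrators it holds with $\alpha=0$.

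**Proposition 3.** Consider the unlimited case under Assumption 1. Let $\alpha\le0$, and suppose that $\Sigma(s)$ has full row rank for $\mathrm{Re}\,s\ge-\alpha/2$. If $\Omega_0$ satisfies (7b) and (7c), then for every $\delta>0$, program (7) has a feasible point with $\overline\Omega\preceq(1+\delta)\overline\Omega_0$.

*Proof.* Put $A_\alpha=A+\frac\alpha2I$. We use the perfect regulation property of cheap control (see [23]): there are gains $K$ that make $A_\alpha+BK$ Hurwitz and $\int_0^\infty\|Ce^{(A_\alpha+BK)t}\|^2dt$ arbitrarily small. We recall the argument.

The rank condition makes $(A_\alpha,B)$ stabilizable. By the Smith form, it also gives $\Sigma(s-\alpha/2)$ a real rational right inverse whose finite poles are stable. So for each $x_0$ there is a rational pair $(\hat x_1,\hat u_1)$, possibly improper and with stable poles, such that

$$
(sI-A_\alpha)\hat x_1-B\hat u_1=x_0,\qquad C\hat x_1=0 .
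$$

Let $(\hat x_2,\hat u_2)$ be the Laplace transform of the response from $x_0$ under a stabilizing gain. Let $f=(1+\sigma s)^{-\ell}$, with $\sigma>0$ and $\ell$ large. Then $f\cdot(\hat x_1,\hat u_1)+(1-f)(\hat x_2,\hat u_2)$ is stable and strictly proper, and it is the transform of a trajectory from $x_0$. Its output $(1-f)C\hat x_2$ tends to zero in $L^2$ as $\sigma\downarrow0$, by dominated convergence.

It follows that, for each $x_0$, the optimal value of $\int_0^\infty(\|Cx\|^2+\theta\|x\|^2+\theta\|u\|^2)\,dt$ tends to zero as $\theta\downarrow0$. The optimal gains of these regulators have the required property.

Now decrease $\delta$, if necessary, so that $\Omega_1=(1+\delta)\Omega_0$ satisfies (7c). Choose $\kappa>0$ with $\mathrm{He}(A_\alpha\Omega_1)\succeq-\kappa I$. For a stabilizing $K$, let $\Delta\succ0$ solve

$$
\mathrm{He}\big((A_\alpha+BK)\Delta\big)=-\kappa I .
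$$

By perfect regulation, $K$ can be chosen so that $C\Delta C^\top\preceq\delta\overline\Omega_0$.

Set $\Omega=\Omega_1-\Delta$ and $Y_0=-K\Delta$. Then $\overline\Omega_0\preceq\overline\Omega\preceq(1+\delta)\overline\Omega_0$ gives (7b) and the claimed bound, and $\Omega\preceq\Omega_1$ gives (7c). Finally, $M=\mathrm{He}(A_\alpha\Omega_1)+\kappa I\succeq0$, and (13) gives (7e). ∎

### C. General Input Constraints

Let $\mathcal U$ be compact and convex, with

$$
\{\|u\|\le r_0\}\subseteq\mathcal U\subseteq\{\|u\|\le r_1\},\qquad r_0>0. \tag{16}
$$

This covers the balls, boxes and bounded polytopes that [1] treats in its local design, provided that the equilibrium input is an interior point.

For $m=1$, the function $h$ is that of a symmetric interval, so Theorem 1 is already exact. For general sets, even testing one candidate is hard. Take $A=-I$, $\Omega=I$, an invertible $B$, and the unit ball of the $1$-norm as $\mathcal U$. Then (12) says that $\|z\|\le1$ on the parallelotope $\|B^\top z\|_\infty\le1$, and maximizing the norm over such a set is NP-hard [24].

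We therefore allow a tolerance $\varepsilon\in(0,1]$. Choose unit vectors $e_1,\dots,e_k\in\mathbb R^m$ such that every unit vector is within $\varepsilon r_0/(3r_1)$ of one of them. The usual volume bound allows

$$
k\le\Big(1+\frac{6r_1}{\varepsilon r_0}\Big)^m .
$$

Define

$$
W_j=\frac1{1+\varepsilon}\Big(h(e_j)^2e_je_j^\top+\frac{r_1^2}{\varepsilon}(I-e_je_j^\top)\Big),
$$

and consider the convex program

$$
\begin{aligned}
\inf\ &\mathrm{Tr}(\overline\Omega)\\
\text{subject to }\ &\text{(7b)–(7d) with }Y_0=0,\\
&\text{(7e) for }(X_j,Y_j,W_j),\quad j=1,\dots,k .
\end{aligned} \tag{17}
$$

The ellipsoids $\mathcal E(W_j)$ need not lie in $\mathcal U$. An admissible controller is obtained by mixing the $k$ controllers that they provide.

**Theorem 2.** Let Assumption 1 hold, and let $\mathcal U$ be a compact convex set satisfying (16).

1. For any $\alpha$ and any feasible point of (17), all conclusions of Theorem 1(1) hold for the input set $\mathcal U$, with (5) replaced by a rational controller that has no pole on $\mathcal B$.
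2. If $b_\Omega$ is a separating CBF for the input set $(1+\varepsilon)^{-1}\mathcal U$, then $\Omega$ is part of a feasible point of (17) for some $\alpha$.

*Proof.* We first show that, for $w\ne0$,

$$
\frac{h(w)^2}{(1+\varepsilon)^2}\le\min_j\,w^\top W_jw<h(w)^2. \tag{18}
$$

The function $h$ is even, positively homogeneous and $r_1$-Lipschitz, and $h(w)\ge r_0\|w\|$. Write $w=te_j+w'$ with $w'\perp e_j$. For every $j$,

$$
h(w)^2\le\big(|t|h(e_j)+r_1\|w'\|\big)^2\le(1+\varepsilon)\Big(t^2h(e_j)^2+\frac{r_1^2\|w'\|^2}{\varepsilon}\Big)=(1+\varepsilon)^2w^\top W_jw .
$$

For the other inequality, let $\|w\|=1$ and choose $j$ with $r_1\|w-e_j\|\le\varepsilon r_0/3\le\varepsilon h(w)/3$. Then $h(e_j)\le(1+\varepsilon/3)h(w)$ and $r_1\|w'\|\le\varepsilon h(w)/3$. Therefore

$$
(1+\varepsilon)w^\top W_jw\le\Big(\big(1+\tfrac\varepsilon3\big)^2+\tfrac\varepsilon9\Big)h(w)^2<(1+\varepsilon)h(w)^2 .
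$$

*Part 1.* Theorem 1(1) gives separation. It also gives rational controllers $u_j(x)\in\mathcal E(W_j)$, each of which achieves $\dot b_\Omega\ge-\alpha b_\Omega$ on $\mathcal B$. This inequality is affine in the input, so it holds for every pointwise convex combination of the $u_j(x)$.

Let $\mathcal K=\prod_j\mathcal E(W_j)$. For each $(u_1,\dots,u_k)\in\mathcal K$, the convex hull of the $u_j$ meets the interior of $\mathcal U$. Otherwise a separating hyperplane would give $w\ne0$ with $w^\top u_j\ge h(w)$ for all $j$. Since $w^\top u_j\le\sqrt{w^\top W_jw}$, this would contradict (18).

At each point of $\mathcal K$, the weights that place the combination in the interior of $\mathcal U$ form a convex set. Any such weights also work at nearby points. A partition of unity thus gives continuous weights $\theta_j\ge0$ on $\mathcal K$, summing to one, with $\sum_j\theta_ju_j$ in the interior of $\mathcal U$. By compactness, these points have a positive distance from the boundary of $\mathcal U$.

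Approximate each $\sqrt{\theta_j}$ uniformly on $\mathcal K$ by a polynomial $\pi_j$. For a close enough approximation, $\sum_i\pi_i^2>0$ on $\mathcal K$, and

$$
u=\frac{\sum_j\pi_j(u_1,\dots,u_k)^2\,u_j}{\sum_j\pi_j(u_1,\dots,u_k)^2}\in\mathcal U .
$$

Substituting $u_j=u_j(x)$ gives the required controller. It is smooth near $\mathcal B$ and bounded on $\mathcal B$, so invariance and existence for all $t\ge0$ follow as before.

*Part 2.* Lemma 4 gives (7b) and (7c). Lemma 5 gives one $\alpha$ for which (11) holds with $h/(1+\varepsilon)$ in place of $h$. By (18), for every $j$,

$$
\tau^2\Omega+\tau N+BW_jB^\top\succeq0,\qquad0<\tau\le\alpha .
$$

The construction in the proof of Theorem 1(2) now yields $X_j$ and $Y_j$. ∎

The polynomials $\pi_j$ depend only on $\mathcal U$ and the $W_j$, and we give no bound on their degree. Part 1 also shows that the usual CBF constraint $\dot b_\Omega\ge-\alpha b_\Omega$, $u\in\mathcal U$, is feasible at every point of $\mathcal B$.

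## IV. Example Results

Consider the omni-directional vehicle of [1], with a drag coefficient $\gamma\ge0$:

$$
\dot p=v,\qquad\dot v=-\gamma v+u,\qquad\|u\|\le\bar u,\qquad p,v\in\mathbb R^2 .
$$

Let $\mathcal O=\{\|p\|<1\}$ and $\mathcal I=\{\|p\|\ge r,\ \|v\|\le\bar v\}$, with $\bar v>0$. Below, each matrix entry stands for that multiple of $I_2$.

The matrices $\Omega=\mathrm{diag}(1,-\nu)$, $\nu>0$, have the least cost that (7b) allows. They give $b=\|p\|^2-\|v\|^2/\nu-1$, which is separating when $r^2>1+\bar v^2/\nu$. Conditions (11) become

$$
\begin{bmatrix}\alpha&-\nu\\-\nu&(2\gamma-\alpha)\nu\end{bmatrix}\succeq0,\qquad
\begin{bmatrix}\tau^2&-\tau\nu\\-\tau\nu&\tau(2\gamma-\tau)\nu+\bar u^2\end{bmatrix}\succeq0\quad(0<\tau\le\alpha).
$$

The first forces $\alpha>0$ and $\nu\le\alpha(2\gamma-\alpha)\le\gamma^2$. The second forces $\nu\le\bar u$, on letting $\tau\downarrow0$. Conversely, these two bounds make $\alpha=\gamma$, $X=\mathrm{diag}(1,0)$ and $Y=[\nu\ \ 0]$ satisfy (7d) and (7e). Hence

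$$
b\text{ is a CBF}\iff\nu\le\min\{\gamma^2,\bar u\},
$$

and in that case $u=\nu p/\|p\|^2$ is a safe controller. Case 1 is the extremal choice for $\gamma=\bar u=1$.

The vehicle of [1] has no drag. For it, no quadratic polynomial is a separating CBF, however large $\bar u$ is. Otherwise Propositions 2 and 1 would give a separating CBF with safe controller $u=0$. But a state of $\mathcal I$ whose velocity points at the origin coasts into the obstacle.

A speed limit removes this obstruction. For the vehicle without drag, put $\gamma_0=\bar u/(2\bar v)$ and $\nu=\min\{\gamma_0^2,\bar u/2\}$, and apply

$$
u=-\gamma_0v+\nu p/\|p\|^2 .
$$

The closed loop is the one above with drag $\gamma_0$, so $\mathcal B$ is invariant. On $\mathcal B$, the second term has norm at most $\nu\le\gamma_0\bar v$, so the bound $\|v\|\le\bar v$ is preserved. Thus $\mathcal B\cap\{\|v\|\le\bar v\}$ is safe and invariant, and $\|u\|\le\bar u$ on it. This set contains every rest state outside the obstacle.

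## V. Conclusion

We extended the global design of [1] to full matrices and bounded inputs. For centered ellipsoidal input sets, a one-parameter family of convex programs describes exactly the separating CBFs of the form (4), and a linear-over-quadratic feedback enforces each of them. Other compact convex input sets with the equilibrium input in their interior are covered with an arbitrarily small loss. Two questions remain open: whether the scalar search can be avoided, and whether similar exact conditions exist for barriers of higher degree.
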